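\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Efficiency Limits for Sharing Rules Based on the Central Meter in Virtual Renewable Energy Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Awerkin, Falbo and Vargiolu, the coordinator of a virtual Renewable Energy Community divides the self-consumption incentive in constant shares, and the members then choose their capacities. We determine how far this rule can be improved in the worst case. We consider $n\ge2$ risk-neutral members who invest simultaneously and have known, convex, nondecreasing net costs. The coordinator observes only their total capacity, must distribute the whole incentive, and may select the equilibrium.

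With nonnegative payments, the largest fraction of the cooperative surplus that can be guaranteed is exactly $1-\frac1{2n}$. A public sharing schedule, under which at most one member randomizes, attains it. Secret and correlated contracts do no better, although one secret draw allows the same surplus to be divided equally. With deterministic investments the exact guarantee is $1-\frac1n$. With payments that never decrease in the total capacity it is $\frac1n$, the same as for constant shares. For two members, therefore, the guarantee rises from $1/2$ to $3/4$ and no further. We also find the exact guarantee when the members post deposits of any given total size.
\end{abstract}

\section{Introduction}

European energy policy relies on Renewable Energy Communities (RECs) to draw households and small firms into renewable generation. Under the virtual framework used in Italy, a central meter records what a community produces. A public authority then pays a tariff on the smaller of production and consumption. The payment goes to the community as a whole, which has to decide how to divide it.

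Awerkin, Falbo and Vargiolu \cite{AFV} showed that this decision cannot be separated from the decision to invest. In their model a coordinator assigns a constant fraction $\beta$ of the incentive to a household and the rest to a biogas producer. Each member then installs the capacity that suits it best. The coordinator foresees these choices and selects $\beta$ by Nash bargaining.

Constant shares have an evident weakness. A member bears the full cost of its plant but collects only part of the incentive that the plant earns. Suppose that each of two plants needs $90\%$ of its incentive to break even. Both are worth building, yet no value of $\beta$ gets both built.

If individual capacities could be written into the contract, the coordinator could simply prescribe them. We keep the premise that they are the members' own choice and that the contract refers to the aggregate readings. This still leaves many instruments. Shares may vary with time, with demand and with the central meter. They may be drawn at random and kept secret. Members may receive private advice and may be asked for deposits. We ask how much all these instruments together can achieve.

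The answer matters in two ways. For a community, it shows which features a contract needs in order to have a better guarantee than constant shares. For the authority, it separates the loss due to a simple contract from the loss due to aggregate metering.

Section 2 discusses earlier work and summarizes the results. Section 3 sets out the model and the cooperative benchmark. Section 4 states the bounds and constructs the schemes that attain them. Section 5 returns to the household and the biogas producer, and Section 6 concludes. The proofs are in the Appendix.

\section{Bibliography review}

The division of the value of an energy community has often been studied through cooperative games and the Shapley value \cite{AEL,MMM}. The work in \cite{AFV} treats investment as non-cooperative and computes equilibria under constant shares. It does not compare constant shares with other contracts.

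Its investment game is a partnership in the sense of Holmstr\"om \cite{H}. He showed that, under smoothness assumptions, no budget-balanced division of total output makes an interior efficient profile a Nash equilibrium. He also showed that a party who absorbs the residual removes the obstacle. The impossibility arises because any partner could have caused a given small shortfall, and the partners cannot all be punished at once. Our bound is a quantitative version of this argument that allows for randomization. For pure strategies, Nandeibam \cite{N} gives conditions under which linear or piecewise linear rules suffice.

The closest work is that of Legros and Matthews \cite{LM}. They obtain approximate efficiency in a large class of partnerships by letting one partner take an inefficient action with small probability. The other partners are fined when output falls below what that action can explain. The quality of the approximation depends on the fines that the partners can bear. We take from \cite{LM} the idea of a single randomizing member who collects when output is too low. Legros and Matsushima \cite{LMa} observed, for stochastic output, that implementability depends on the partners' average liability and not on its distribution. Rahman and Obara \cite{RO} introduced partnership contracts that depend on a mediator's secret recommendations. Our general class of schemes is modelled on theirs. Efficiency can also be restored when partners observe one another \cite{M} or act in sequence \cite{S}. Neither occurs in the simultaneous game considered here.

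Worst-case welfare ratios have been studied in neighbouring models. The authors of \cite{BBCS} treat a principal and one agent with limited liability. The study \cite{BSV} considers fixed rules based on observed individual contributions, and finds that efficiency can fall linearly with the number of players when costs are linear. For teams with binary actions and outcomes, mixed equilibria are examined in \cite{BFN} and welfare in \cite{AHT}.

\subsection{Main Contribution}

To our knowledge, the exact fraction of the surplus that an additive concave partnership can guarantee with a given liability was not known, even for two partners and no fines. We determine it. Let $L\ge0$ be the total deposit, measured as a multiple of the incentive that the community would earn if all admissible capacity were built and its output always self-consumed. Define
\begin{equation}\label{rho}
\rho(n,L):=1-\frac{n-1}{2n\,(n-1+nL)},\qquad\text{so that}\qquad \rho(n,0)=1-\frac1{2n}.
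\end{equation}
Table \ref{tab} summarizes Theorem \ref{main}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Class of schemes & Exact guarantee & $n=2$, $L=0$\\
\hline
Constant shares, as in \cite{AFV} & $1/n$ & $1/2$\\
Monotone payments, possibly random and secret & $1/n$ & $1/2$\\
Arbitrary payments, deterministic investments & $1-1/n$ & $1/2$\\
Public schedule, mixed Nash equilibrium & $\rho(n,L)$ & $3/4$\\
All schemes & $\rho(n,L)$ & $3/4$\\
\hline
\end{tabular}
\caption{Worst-case fraction of the cooperative surplus in the equilibrium selected by the coordinator. Net costs are known, convex and nondecreasing, and only total capacity is observed.}
\label{tab}
\end{table}

The last two rows are the main result. The first three are simpler and serve for comparison. On the negative side, we bound the whole distribution of the smallest investment under an arbitrary mediated contract. This bound becomes tight within the model of \cite{AFV}, with linear costs and geometric Brownian demand. On the positive side, we replace the rare inefficient action of \cite{LM} by a truncated uniform investment, which needs no fines. We then divide the remaining incentive among unequal members by solving a Volterra equation. Finally, for the Nash product used in \cite{AFV}, the exact guarantee over all schemes is $\rho(n,L)^n$.

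\section{Individual and cooperative investment decisions}

There are $n\ge2$ risk-neutral members, and membership is fixed in advance. At time $0$ they simultaneously choose capacities $y_i\in[0,\theta_i]$, where $\theta_i>0$. We write $Y=\sum_iy_i$ and $\Theta=\sum_i\theta_i$.

As in \cite{AFV}, demand is $D(s)=d\,e^{\mu_ds+\sigma_dW_d(s)}$, where $d,\sigma_d>0$ and $W_d$ is a Brownian motion. A tariff $Z>0$ is paid on self-consumption until an independent exponential time $\tau$ of rate $\lambda>0$. With discount rate $r>0$, the value of the incentive is
\begin{equation}\label{V}
V(Y):=Z\,\E\left[\int_0^\tau e^{-rs}\min(D(s),Y)\,ds\right].
\end{equation}
This is $Zw$ in the notation of \cite{AFV}. Put $\kappa:=Z/(r+\lambda)$.

\begin{lemma}\label{lemV}
The function $V$ is continuously differentiable, strictly increasing and strictly concave on $[0,\infty)$, with $V(0)=0$ and $V'(0)=\kappa$.
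\end{lemma}
\begin{proof}See Appendix.\end{proof}

The theorem, lemmas and propositions of Section 4 use only these properties. They therefore hold for any partnership whose revenue is such a function of the sum of the inputs.

Let $C_i(y_i)$ be the profit that member $i$ gives up, before incentives, by installing $y_i$ instead of its stand-alone optimum.

\begin{assumption}\label{ass}
Each $C_i$ is continuous, convex and nondecreasing on $[0,\theta_i]$, with $C_i(0)=0$. The functions $V,C_1,\dots,C_n$ and the bounds $\theta_i$ are known to all parties.
\end{assumption}

In \cite{AFV} a unit of capacity yields a constant net profit $g_i$ without incentives. When $g_i\le0$, we have $C_i(y)=-g_iy$ and Assumption \ref{ass} holds. This is the case in which no member gains from investing without the incentive. The other cases of that model are treated in Section \ref{two}.

The surplus of the community and its cooperative value are
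\[
S(y):=V(Y)-\sum_iC_i(y_i),\qquad S^*:=\max_yS(y).
\]
We consider only communities with $S^*>0$. If capacities could be prescribed, Nash bargaining would give each member the gain $S^*/n$. The product of the gains would then be $F^*:=(S^*/n)^n$.

\section{A model for sharing rules based on the central meter}

\subsection{Sharing schemes and capacity decisions}

Fix $L\ge0$. The coordinator may collect deposits totalling at most $K:=L\kappa\Theta$. The case $L=0$ means that no member is ever asked to pay.

\begin{definition}\label{def}
A \emph{scheme} consists of the following objects.
\begin{itemize}
\item A random element $\omega$, independent of demand, prices and $\tau$, and $\sigma$-fields $\mathcal G_i\subseteq\sigma(\omega)$ describing what each member knows when it invests.
\item Deposits $\ell_i\ge0$ with $\sum_i\ell_i\le K$, and jointly measurable net payments $s_i(Y,\omega)$ such that
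\begin{equation}\label{bb}
\sum_is_i(Y,\omega)=V(Y),\qquad s_i(Y,\omega)\ge-\ell_i\qquad\text{for all }Y\in[0,\Theta]\text{ and all }\omega.
\end{equation}
\item Capacities $y_i\in[0,\theta_i]$, each $\mathcal G_i$-measurable, such that the gains $u_i:=\E[s_i(Y,\omega)-C_i(y_i)]$ are nonnegative and
\begin{equation}\label{ic}
u_i\ge\E\big[s_i(Y-y_i+y_i',\omega)-C_i(y_i')\big]
\end{equation}
for every $\mathcal G_i$-measurable $y_i'$ with values in $[0,\theta_i]$.
\end{itemize}
Its \emph{efficiency} is $\E S(y)/S^*=\sum_iu_i/S^*$, and its \emph{Nash product} is $F=\prod_iu_i$.
\end{definition}

A scheme has \emph{constant shares} if $s_i=\beta_iV(Y)$ for constants $\beta_i\ge0$. It is \emph{monotone} if every $s_i(\cdot,\omega)$ is nondecreasing, and \emph{deterministic} if the $y_i$ are constants. It is \emph{public} if the $s_i$ do not depend on $\omega$ and the $\mathcal G_i$ are independent. A public scheme is thus a fixed schedule together with a mixed Nash equilibrium.

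\begin{remark}
In \eqref{V} the central meter reads $Y$ at all times. Consider any contract that depends on this reading, on the paths of consumption and prices, on $\tau$ and on $\omega$. If it distributes exactly the incentive and never costs a member more than its deposit in present value, then its expected discounted payments given $\omega$ satisfy \eqref{bb}.

Conversely, put $\hat s_i:=s_i+\ell_i\ge0$, which we call the \emph{gross payment}. The payments \eqref{bb} are obtained by giving member $i$ the fraction $\hat s_i/\sum_j\hat s_j$ of the pooled deposits and of the incentive flow. For $L=0$, a public schedule simply lets the share $\beta$ of \cite{AFV} depend on the meter reading.
\end{remark}

The \emph{guarantee} of a class of schemes is the infimum, over all $(\theta_i,C_i)_{i\le n}$ satisfying Assumption \ref{ass} and $S^*>0$, of the supremum of the efficiency over the class.

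\begin{theorem}\label{main}
Fix $n\ge2$, $L\ge0$ and any values of the parameters in \eqref{V}.
\begin{enumerate}
\item The class of public schemes and the class of all schemes both have guarantee $\rho(n,L)$.
\item Deterministic schemes have guarantee $1-1/n$.
\item Constant shares and monotone schemes both have guarantee $1/n$.
\item Every community satisfying Assumption \ref{ass} has a scheme with equal gains and $F\ge\rho(n,L)^nF^*$. No larger multiple of $F^*$ can be guaranteed, even with unequal gains.
\end{enumerate}
All four constants are already sharp for identical members with linear costs.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The next two subsections give the two halves of the argument.

\subsection{Lower-level problem: limits on equilibrium investment}

\begin{proposition}\label{limit}
Suppose that $\theta_i=\theta$ and $C_i(y)=cy$ for all $i$, where $\kappa/n<c<\kappa$. Every scheme satisfies
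\begin{equation}\label{tail}
\PP\Big(\min_iy_i<\delta\theta\Big)\ge\frac{nc/\kappa-1}{n-1+nL}\,\delta\qquad\text{for all }\delta\in(0,1],
\end{equation}
and consequently
\begin{equation}\label{cap}
\E Y\le\theta\left(n-\frac{nc/\kappa-1}{2(n-1+nL)}\right).
\end{equation}
Moreover, $Y\le(n-1)\theta$ in a deterministic scheme, and $\E Y\le\kappa\theta/c$ in a monotone scheme.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

\begin{remark}
A shortfall of $\delta\theta$ clears a member of suspicion only if that member was supposed to install less than $\delta\theta$. Without such a member, the money withheld from one suspect goes to another. Inequality \eqref{tail} says how often someone must be above suspicion, for each size of shortfall. When $L=0$ and $c\uparrow\kappa$, it forces the smallest investment to be stochastically below a uniform variable on $[0,\theta]$. At least half a plant is then lost on average.
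\end{remark}

\subsection{Upper-level problem: schemes that attain the limit}

\subsubsection{Preliminary results}

The last remark suggests that one member, the \emph{monitor}, should install a uniformly distributed capacity. In an asymmetric community we have to choose this member, truncate its distribution, and adjust the capacities of the others.

Fix a maximizer $y^*$ of $S$, with total $Y^*>0$, and let $U$ be uniform on $[0,1]$. Set
\[
\eta_k:=\frac{(1+L)Y^*-y_k^*}{n-1}.
\]
Call a pair $(k,\bar T)$ \emph{admissible} if $y_k^*<Y^*$, $0\le\bar T\le y_k^*$ and $\bar T<\eta_k$. Its \emph{value} is $\E S(\min(\eta_kU,\bar T),y^*_{-k})$, where the first argument is the capacity of member $k$.

\begin{lemma}\label{choice}
Some admissible pair has value at least $\rho(n,L)S^*$. Some admissible pair with $\bar T=0$ has value at least $(1-1/n)S^*$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

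Fix an admissible pair of positive value and write $\eta=\eta_k$. From now on in this construction, $j$ ranges over the members other than $k$. Given $T\in[0,\bar T]$ and $a_j\in[0,\theta_j]$, define
\begin{gather*}
X:=\min(\eta U,T),\qquad A:=\sum_ja_j,\qquad \bar S:=\E S(X,a),\\
B(x):=V(A+x)+K-C_k(\min(x,T))\qquad(x\ge0).
\end{gather*}
Thus $B(x)$ is what remains of the incentive and the deposits after the monitor has been reimbursed. Note that
\begin{equation}\label{EB}
\E B(X)=\bar S+K+\sum_jC_j(a_j).
\end{equation}

\begin{lemma}\label{plan}
One can choose $T$ and $a$ so that $\bar S$ is at least the value of $(k,\bar T)$ and the following hold.
\begin{enumerate}
\item[(a)] $B$ is positive, continuous and nondecreasing on $[0,\infty)$.
\item[(b)] $\sum_j\big[C_j(a_j)-C_j((a_j-\delta)^+)\big]\le B(0)\,\delta/\eta$ for all $\delta\ge0$.
\item[(c)] $\E[B(X+t)-B(X)]\le C_j(a_j+t)-C_j(a_j)$ for all $j$ and $0\le t\le\theta_j-a_j$.
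\end{enumerate}
\end{lemma}
\begin{proof}See Appendix.\end{proof}

Property (b) controls only the sum of the members' savings from installing less. The next lemma turns such an aggregate bound into one bound for each member. For a continuous $f$ on $[0,\infty)$, extended by zero to negative arguments, put
\begin{equation}\label{op}
\mathcal Hf(z):=\E f(X+z-T)=qf(z)+\frac1\eta\int_{(z-T)^+}^zf(x)\,dx\qquad(z\ge0),
\end{equation}
where $q:=\PP(X=T)=1-T/\eta>0$.

\begin{lemma}\label{split}
Let $B$ be positive and continuous on $[0,\infty)$. Let $\psi_j$ be finitely many positive, continuous, nondecreasing functions on $[0,\infty)$ with $\mathcal HB\le\sum_j\psi_j$. Then there are continuous functions $b_j\ge0$ such that $\sum_jb_j=B$ and $\mathcal Hb_j\le\psi_j$ for every $j$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\subsubsection{A public schedule}

Take $T$ and $a$ from Lemma \ref{plan}, and set $\ell_k=0$ and $\ell_j=K/(n-1)$.

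\begin{proposition}\label{public}
There are functions $b_j\ge0$ with $\sum_jb_j=B$ such that, under the gross payments
\begin{equation}\label{rule}
\big(\hat s_k(Y),\hat s_j(Y)\big)=
\begin{cases}
\big(V(Y)+K,\ 0\big), & Y<A,\\[2pt]
\big(C_k(\min(Y-A,T)),\ b_j(Y-A)\big), & Y\ge A,
\end{cases}
\end{equation}
the profile $y_k=X$, $y_j=a_j$ is a Nash equilibrium. Its gains are $u_k=0$ and $u_j=\bar S/(n-1)$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

\begin{remark}
The threshold $A$ is always reached in equilibrium. A member who installs $\delta\le T$ less than planned causes it to be missed with probability $\delta/\eta$, and the monitor then receives everything. The monitor cannot cause this event itself, since it cannot install less than zero. Its payment drops at $Y=A$, so the schedule is not monotone.
\end{remark}

\subsubsection{A fair division of the surplus}

Schedule \eqref{rule} leaves the monitor with no gain, which a Nash bargaining coordinator would not accept. One secret draw removes this defect at no cost in surplus.

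\begin{proposition}\label{fair}
Let $u_1,\dots,u_n\ge0$ have sum $\bar S$. There is a scheme with capacities $y_k=X$, $y_j=a_j$ and gains $u_1,\dots,u_n$, in which the coordinator draws $U$ and reveals it only to member $k$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

\begin{remark}
The monitor receives its gain when $U$ is large, and the others are paid when $U$ is small. Their income is thus concentrated on the draws in which a shortfall is easiest to expose. The gains are expectations taken before the draw, and a member may fail to recover its cost after a particular draw.
\end{remark}

\section{Model application}

\subsection{The household and the biogas producer}\label{two}

In the two-member model of \cite{AFV}, the profit given up relative to the disagreement point is $C_i(y)=g_i^+\theta_i-g_iy\ge0$, for $i\in\{h,b\}$. Theorem \ref{main} covers $g_h,g_b\le0$. We keep the same definitions of surplus and scheme in the remaining cases, where nothing needs to be lost.

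\begin{proposition}\label{free}
In the two-member model, suppose that $g_j>0$ for some member $j$. Give that member $\min(V(Y),S^*/2)$ and give the rest of the incentive to the other. Then every maximizer of $S$ is a Nash equilibrium with gains $(S^*/2,S^*/2)$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

The reference calibration of \cite{AFV} has $g_h>0>g_b$, so it falls under this proposition.

Combining the two results, for all signs of $g_h$ and $g_b$, a coordinator who uses no deposits can secure $3/4$ of $S^*$ and $9/16$ of $F^*$. Neither constant can be raised. With any monotone scheme, and in particular with a constant $\beta$, no more than $1/2$ of $S^*$ and hence $1/4$ of $F^*$ can be guaranteed.

\subsection{An explicit example}

Take martingale demand, $\mu_d=-\sigma_d^2/2$, with $\sigma_d^2=(r+\lambda)/45$. For the values of $r$ and $\lambda$ in \cite{AFV}, this is an annual volatility of about $5\%$. It is an illustrative value, far below the one estimated there from hourly data. The closed form in \cite[Lemma 4.1]{AFV} has $m_1=-9$ and $m_2=10$, and gives
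\[
V(Y)=\kappa\Big(Y-\frac d{19}\,(Y/d)^{10}\Big)\qquad(0\le Y\le d).
\]
Let $\theta_h=\theta_b=d/4$, $g_h=g_b=-0.9\kappa$ and $L=0$. Choose units in which $\kappa=1$ and $d=4$. Then $V'>0.998$ on $[0,2]$, full investment is optimal, and $S^*=0.2-1/4864$.

Under constant shares, a member whose share is at most $1/2$ installs nothing. The surplus is then at most $0.1$, which is less than $50.1\%$ of $S^*$. Under any scheme, \eqref{cap} gives $\E Y\le1.6$. The surplus is then at most $0.16$, which is less than $80.1\%$ of $S^*$.

Now pay the household nothing if $Y<1$, and $B(Y-1)=V(Y)-0.9(Y-1)$ if $Y\ge1$. The biogas producer receives the rest. Let $y_h=1$ and $y_b=X=\min(U/0.85,1)$. The producer is reimbursed exactly, whatever it installs. If the household installs $1-\delta$, it saves $0.9\delta$. Since $B(0)>0.998$ and $B'>0.098$, its expected payment falls by at least
\[
0.998\,\PP(X<\delta)+0.098\,\E\min(X,\delta)\ge(0.998\cdot0.85+0.098\cdot0.575)\,\delta>0.9\,\delta .
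\]
The profile is therefore an equilibrium, with $\E Y=1.575$. By concavity, $V(Y)-0.9Y\ge S^*Y/2$ on $[0,2]$. Hence this schedule secures at least $78.75\%$ of $S^*$.

\subsection{Sensitivity with respect to the deposits}

By \eqref{rho}, efficiency $1-\varepsilon$ can be guaranteed if and only if
\[
L\ge\frac{n-1}{n}\left(\frac1{2n\varepsilon}-1\right).
\]
A guarantee of $95\%$ thus requires $L=2$ with two members, and no deposit with ten. Deposits do not change the guarantee of monotone or deterministic schemes.

\section{Conclusions}

When net costs are known, convex and nondecreasing, and only total capacity is observed, the constant shares of \cite{AFV} have the best guarantee of any monotone contract. That guarantee is $1/n$. A non-monotone public schedule raises it to $1-\frac1{2n}$, which no contract without deposits can exceed. With two members, any improvement of the guarantee requires both a non-monotone payment and a random investment.

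The positive results concern the equilibrium that the coordinator proposes, and other equilibria may be worse. They also use an exact meter reading. It would be of interest to find the guarantee when every equilibrium must perform well, or when the reading is noisy.

The negative results use the fact that capacities enter self-consumption only through their sum, as in \cite{AFV}. If photovoltaic output followed a daily profile and biogas output did not, the central meter could tell the two plants apart, and Proposition \ref{limit} would not apply. The limits found here are thus most relevant to members who invest in the same technology.

\appendix
\section{Appendix}
\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{lemV}]
Let $\zeta$ be exponential with rate $r+\lambda$ and independent of $D$. Since $\PP(\tau>s)=e^{-\lambda s}$, Tonelli's theorem gives
\[
V(Y)=\kappa\,\E\min(D(\zeta),Y)=\kappa\int_0^Y\PP(D(\zeta)>z)\,dz .
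\]
The law of $D(\zeta)$ is a mixture of nondegenerate lognormal laws. Hence the integrand is continuous, positive and strictly decreasing, and it equals $1$ at $z=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{limit}]
Choose units in which $\kappa=\theta=1$. Then $K=nL$, $V$ is $1$-Lipschitz and $V(Y)\le Y$. Put $M=\min_iy_i$ and $\ell=\sum_i\ell_i\le K$, and fix $\delta\in(0,1]$.

Member $i$ can deviate to $(y_i-\delta)^+$, which saves $c\min(y_i,\delta)$. On $\{M\ge\delta\}$ all $n$ of these unilateral deviations produce the same reading $Y-\delta$. Gross payments are nonnegative, so for every $\omega$
\[
\sum_i\hat s_i\big(Y-\min(y_i,\delta),\omega\big)\ge\big(V(Y-\delta)+\ell\big)\one_{\{M\ge\delta\}},
\]
where the right-hand side is read as zero on $\{M<\delta\}$. Adding the $n$ inequalities \eqref{ic} yields
\begin{align*}
c\sum_i\E\min(y_i,\delta)
&\le\E\big[V(Y)-V(Y-\delta);\,M\ge\delta\big]+\E\big[V(Y)+\ell;\,M<\delta\big]\\
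&\le\delta\,\PP(M\ge\delta)+\E\big[Y+K;\,M<\delta\big].
\end{align*}
Splitting the left-hand side over the same two events, we obtain
\begin{equation}\label{step}
(nc-1)\,\delta\,\PP(M\ge\delta)\le\E\Big[K+\sum_i\big(y_i-c\min(y_i,\delta)\big);\,M<\delta\Big].
\end{equation}
The function $y\mapsto y-c\min(y,\delta)$ is increasing. It is at most $1-c\delta$ on $[0,1]$ and at most $(1-c)\delta$ on $[0,\delta]$. On $\{M<\delta\}$ the sum in \eqref{step} is therefore at most
\[
(n-1)(1-c\delta)+(1-c)\delta=n-1-(nc-1)\delta .
\]
It follows that $(nc-1)\delta\le(n-1+K)\,\PP(M<\delta)$, which is \eqref{tail}. Since $Y\le n-1+M$ and $\E M=1-\int_0^1\PP(M<\delta)\,d\delta$, we get \eqref{cap}.

If the scheme is deterministic and $M>0$, then \eqref{tail} fails at $\delta=M$. Hence $M=0$ and $Y\le n-1$.

If the scheme is monotone, put $N=\max_iy_i$ and add the inequalities \eqref{ic} for the deviations $y_i'=0$. This gives
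\begin{align*}
c\,\E Y&\le\E\sum_i\big[s_i(Y,\omega)-s_i(Y-y_i,\omega)\big]\\
&\le\E\sum_i\big[s_i(Y,\omega)-s_i(Y-N,\omega)\big]=\E[V(Y)-V(Y-N)]\le1,
\end{align*}
as claimed.
\end{proof}

\begin{proof}[Proof of Lemma \ref{choice}]
If $y_k^*=0$ for some $k$, then $(k,0)$ is admissible and has value $S^*$. Assume therefore that $0<y_k^*<Y^*$ for all $k$, and put
\[
\Lambda_k:=S^*-S(0,y_{-k}^*)=V(Y^*)-V(Y^*-y_k^*)-C_k(y_k^*)\ge0 .
\]
Strict concavity and $V(0)=0$ give $V(Y^*)-V(Y^*-y_k^*)<(y_k^*/Y^*)V(Y^*)$. Hence
\begin{equation}\label{sumL}
\sum_k\Lambda_k<S^* .
\end{equation}
Choosing $k$ with the smallest $\Lambda_k$ proves the second claim.

The function $x\mapsto S(x,y_{-k}^*)$ is concave, so $S^*-S(x,y_{-k}^*)\le\Lambda_k(1-x/y_k^*)$ on $[0,y_k^*]$. For $X_k=\min(\eta_kU,y_k^*)$ we have
\[
\E\Big[1-\frac{X_k}{y_k^*}\Big]=\frac1{y_k^*}\int_0^{y_k^*}\PP(\eta_kU<x)\,dx\le\frac1{\gamma_k},\qquad\text{where }\gamma_k:=\frac{2\eta_k}{y_k^*}.
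\]
By the Cauchy--Schwarz inequality, $Y^*\sum_k1/y_k^*\ge n^2$. Therefore
\[
\sum_k\gamma_k=\frac2{n-1}\Big((1+L)Y^*\sum_k\frac1{y_k^*}-n\Big)\ge\frac{2n(n-1+nL)}{n-1}=\frac1{1-\rho(n,L)} .
\]
Together with \eqref{sumL}, this shows that some $k$ satisfies
\[
S^*-\E S(X_k,y_{-k}^*)\le\frac{\Lambda_k}{\gamma_k}\le\frac{\sum_i\Lambda_i}{\sum_i\gamma_i}<\big(1-\rho(n,L)\big)S^* .
\]
Every pair $(k,\bar T)$ with $0\le\bar T<\min(\eta_k,y_k^*)$ is admissible. As $\bar T$ increases to this bound, the value tends to $\E S(X_k,y_{-k}^*)$. Since the last inequality is strict, the first claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{plan}]
Maximize the continuous function $\bar S$ over $(T,a)\in[0,\bar T]\times\prod_j[0,\theta_j]$. The maximum is at least the value of $(k,\bar T)$.

Put $A^*=Y^*-y_k^*>0$. We may assume that $A\ge A^*$. Indeed, suppose that a maximizer has $A<A^*$. Since $X\le y_k^*$, the concavity of $V$ and the optimality of $y^*$ give
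\[
V(A^*+X)-V(A+X)\ge V(A^*+y_k^*)-V(A+y_k^*)\ge\sum_j\big[C_j(y_j^*)-C_j(a_j)\big].
\]
So $(T,y_{-k}^*)$ is also a maximizer, and we use it instead.

(a) The function $B$ is continuous, increasing on $[T,\infty)$ and concave on $[0,T]$, with $B(0)\ge V(A)>0$. Let $T'$ maximize $B$ on $[0,T]$, and suppose that $B(T')>B(T)$. Then $B(\min(X,T'))\ge B(X)$, with strict inequality on $\{X=T\}$, an event of positive probability. By \eqref{EB}, replacing $T$ with $T'$ would increase $\bar S$, which is impossible. So $T$ maximizes $B$ on $[0,T]$, and concavity shows that $B$ is nondecreasing there.

(b) Put $p=V(A)/A\le\kappa$. For $0\le\delta\le a_j$, the optimality of $a_j$ and the concavity of $V$ give
\[
C_j(a_j)-C_j(a_j-\delta)\le\E[V(A+X)-V(A+X-\delta)]\le V(A)-V(A-\delta)\le p\delta .
\]
The sum in (b) is therefore at most $(n-1)p\delta$ for every $\delta\ge0$. On the other hand,
\[
B(0)=pA+L\kappa\Theta\ge p\,(A^*+LY^*)=(n-1)p\,\eta .
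\]

(c) As $C_k$ is nondecreasing, $B(X+t)-B(X)\le V(A+X+t)-V(A+X)$. By the optimality of $a_j$, the expectation of the right-hand side is at most $C_j(a_j+t)-C_j(a_j)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{split}]
Write $\mathcal Hf=qf+\mathcal If$, where $\mathcal If$ is the integral term in \eqref{op}, and put $\Psi=\sum_j\psi_j$. By hypothesis $\Psi-\mathcal IB\ge qB>0$. Thus
\[
\chi:=\frac{qB}{\Psi-\mathcal IB}
\]
is continuous with values in $(0,1]$. Define $b_j$ by the linear Volterra equation
\begin{equation}\label{volt}
q\,b_j=\chi\,(\psi_j-\mathcal Ib_j).
\end{equation}
The operator $f\mapsto q^{-1}\chi\,\mathcal If$ preserves continuity, and its value at $z$ is bounded in absolute value by $(q\eta)^{-1}\int_0^z|f|$. Successive approximation therefore gives a unique continuous solution on $[0,\infty)$. Both $\sum_jb_j$ and $B$ solve $qb=\chi(\Psi-\mathcal Ib)$, so they coincide.

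Put $R_j=\psi_j-\mathcal Ib_j$, so that $qb_j=\chi R_j$ and $R_j(0)=\psi_j(0)>0$. We claim that $R_j>0$ everywhere. Otherwise, let $z_0>0$ be its first zero. On $[0,z_0]$ we have $0\le b_j\le R_j/q$. Since $\psi_j$ is nondecreasing, for $0\le z\le z_0$,
\[
R_j(z)=R_j(z)-R_j(z_0)\le\mathcal Ib_j(z_0)-\mathcal Ib_j(z)\le\frac1\eta\int_z^{z_0}b_j\le\frac1{q\eta}\int_z^{z_0}R_j .
\]
Gronwall's inequality, applied backwards from $z_0$, gives $R_j=0$ on $[0,z_0]$. This contradicts $R_j(0)>0$.

Hence $b_j\ge0$, and $\mathcal Hb_j=\chi R_j+\mathcal Ib_j\le R_j+\mathcal Ib_j=\psi_j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{public}]
Put $v=(\bar S+K)/(n-1)>0$. For $t\ge-T$ define
\[
\psi_j(T+t):=
\begin{cases}
v+C_j((a_j+t)^+), & t\le0,\\
v+C_j(a_j)+\E[B(X+t)-B(X)], & t>0.
\end{cases}
\]
These functions are positive, continuous and nondecreasing. By \eqref{EB}, $\sum_j\psi_j(T)=\E B(X)=\mathcal HB(T)$. On $[T,\infty)$ each $\psi_j$ has the same nonnegative increments as $\mathcal HB$, so $\mathcal HB\le\sum_j\psi_j$ there. For $0\le\delta\le T$ we have $\PP(X<\delta)=\delta/\eta$, and parts (a) and (b) of Lemma \ref{plan} give
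\begin{align*}
\mathcal HB(T-\delta)=\E[B(X-\delta);\,X\ge\delta]&\le\E[B(X);\,X\ge\delta]\\
&\le\E B(X)-B(0)\,\delta/\eta\le\sum_j\psi_j(T-\delta).
\end{align*}
Lemma \ref{split} now provides the functions $b_j$. The payments \eqref{rule} are nonnegative and add up to $V(Y)+K$, so \eqref{bb} holds. The inequalities $\mathcal Hb_j(T)\le\psi_j(T)$ add up to an equality, so each of them is an equality.

Suppose that member $j$ installs $a_j+t\in[0,\theta_j]$ while the others follow the profile. If $t<-T$, its gross payment is zero. Otherwise its expected gross payment is
\[
\mathcal Hb_j(T+t)\le\psi_j(T+t)\le v+C_j(a_j+t),
\]
where Lemma \ref{plan}(c) is used for $t>0$. In both cases its gain is at most $v-\ell_j=\bar S/(n-1)$, with equality at $t=0$.

If the monitor installs $x$, the reading is $A+x\ge A$, and its gain is $C_k(\min(x,T))-C_k(x)\le0$. Equality holds for every $x\in[0,T]$, so $X$ is a best response.
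\end{proof}

\begin{proof}[Proof of Proposition \ref{fair}]
Keep the deposits $\ell_k=0$ and $\ell_j=K/(n-1)$. Put $v_j=u_j+\ell_j$ and
\[
\Pi:=\sum_j\big(v_j+C_j(a_j)\big)=\E B(X)-u_k\in[0,\E B(X)],
\]
where we used \eqref{EB}. By continuity there is $\alpha\in[0,1]$ with $\E[B(X);\,U\le\alpha]=\Pi$. Define
\[
\varphi_j(t):=
\begin{cases}
v_j+C_j((a_j+t)^+), & t\le0,\\
v_j+C_j(a_j)+\E[B(X+t)-B(X)], & t>0.
\end{cases}
\]

The coordinator knows $U$, so it can compute the discrepancy $t=Y-A-X$ from the reading. If $Y<A$, the monitor receives $V(Y)+K$ and we set $P_t=0$. If $Y\ge A$, put
\[
G_t:=\one_{\{U>\alpha\}}\min\big(B(X),B(X+t)\big),\qquad P_t:=B(X+t)-G_t\ge0,
\]
and give the monitor $C_k(\min(X+t,T))+G_t$. The other members divide $P_t$ in proportion to the numbers $\varphi_j(t)$, or equally if these all vanish. These gross payments are nonnegative and add up to $V(Y)+K$.

Given $U$, any choice of the monitor yields a gain of at most $\one_{\{U>\alpha\}}B(X)$, and the choice $X$ attains this. Its expected gain is $\E B(X)-\Pi=u_k$.

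We next show that, for every fixed $t$,
\begin{equation}\label{agg}
\E P_t\le\sum_j\varphi_j(t),\qquad\text{with equality at }t=0.
\end{equation}
For $t\ge0$, this follows from $\E P_t=\Pi+\E[B(X+t)-B(X)]$. For $t=-\delta<0$, the monotonicity of $B$ gives $P_t=B(X-\delta)\one_{\{U\le\alpha,\ X\ge\delta\}}$. This vanishes if $\delta>T$ or $\delta/\eta>\alpha$. Otherwise, Lemma \ref{plan} gives
\[
\E P_t\le\E\big[B(X);\,\delta/\eta\le U\le\alpha\big]\le\Pi-B(0)\,\delta/\eta\le\sum_j\varphi_j(-\delta).
\]
This proves \eqref{agg}.

Member $j$ does not observe $U$. If it installs $a_j+t\in[0,\theta_j]$, the discrepancy is $t$ for every draw. By \eqref{agg} and Lemma \ref{plan}(c), its expected gross payment is at most $\varphi_j(t)\le v_j+C_j(a_j+t)$. Its gain is therefore at most $u_j$, with equality at $t=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{The constants are attained.} Lemmas \ref{choice} and \ref{plan} and Proposition \ref{public} give a public scheme of efficiency at least $\rho(n,L)$. With $\bar T=0$, they give a deterministic scheme of efficiency at least $1-1/n$. For the first of these two plans, Proposition \ref{fair} with $u_i=\bar S/n$ gives $F\ge\rho(n,L)^nF^*$.

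For constant shares, the subadditivity of $V$ gives $S^*\le\sum_i[V(y_i^*)-C_i(y_i^*)]$. Assign the whole incentive to a member $i$ whose term is largest. It is an equilibrium for the others to install nothing and for $i$ to maximize $V-C_i$. The surplus is at least $S^*/n$, and this scheme is monotone.

\emph{The constants cannot be raised.} Consider the communities of Proposition \ref{limit}. Since $V(Y)\le\kappa Y$, every scheme has $\E S(y)\le(\kappa-c)\E Y$. Since $V'(0)=\kappa$, for fixed $c$ we have
\begin{equation}\label{lin}
S^*\ge V(n\theta)-cn\theta=(\kappa-c)\,n\theta\,(1-o(1))\qquad\text{as }\theta\downarrow0 .
\end{equation}
The efficiency is thus at most $(1+o(1))\,\E Y/(n\theta)$, uniformly over schemes. Insert the three bounds of Proposition \ref{limit}, let $\theta\downarrow0$, and then let $c\uparrow\kappa$. The limits are $\rho(n,L)$ for all schemes, $1-1/n$ for deterministic schemes and $1/n$ for monotone schemes.

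Finally, the inequality of arithmetic and geometric means gives $F/F^*\le(\E S(y)/S^*)^n$. Hence the constant in part 4 is sharp as well.
\end{proof}

\begin{remark}
The analysis in \cite{AFV} assumes for simplicity that $d<\Theta$. The constants remain sharp under this restriction if the demand parameters are allowed to vary. Fix $\theta$, take $\mu_d=-\sigma_d^2/2$, and let $\sigma_d\downarrow0$ and $d\uparrow n\theta$. Then $V(n\theta)\to\kappa n\theta$ by bounded convergence, so the estimate in \eqref{lin} holds along this limit too.
\end{remark}

\begin{proof}[Proof of Proposition \ref{free}]
Let $k$ be the other member, and let $y^*$ maximize $S$. Since $g_j>0$ and $V$ is increasing, $y_j^*=\theta_j$ and $C_j(y_j^*)=0$. Also $V(Y^*)\ge S^*$, so both members gain $S^*/2$ at $y^*$.

Member $j$ can never gain more, because its payment is at most $S^*/2$ and $C_j\ge0$. If member $k$ installs $x$, its gain is
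\[
\big(V(\theta_j+x)-S^*/2\big)^+-C_k(x)\le\max\big(V(\theta_j+x)-C_k(x)-S^*/2,\ 0\big)\le S^*/2 .
\]
So $y^*$ is a Nash equilibrium.
\end{proof}

\end{document}
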